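# Two Itemsets Are Already Too Many: Hardness of Randomization for Iterative Data Mining

Claude

*Autonomous unpublished manuscript*

## Abstract

In iterative data mining, a new pattern is tested against random datasets that share the row sums, the column sums and the previously found itemset frequencies of the observed data. Hanhijärvi et al. proved that such datasets cannot be sampled uniformly in polynomial time unless RP = NP. Their proof needs polynomially many itemsets. It leaves open whether the first few rounds of the process are tractable, and whether soft constraints remove the difficulty.

We show that two disjoint itemsets already make the problem hard. This holds even if the sampler may have total variation error $1-N^{-c}$, where $N$ is the number of cells and $c$ is any constant. With two itemsets preserved, it is NP-hard to tell whether the $p$-value of a third equals 1 or is at most $2^{-N^{1-\delta}}$. The soft version is also hard, for every fixed scaling constant and with at most $\log_2N$ itemsets. For deciding whether a dataset with given statistics exists, two is the exact threshold: the problem is polynomial for one itemset and NP-complete for two.

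## 1 Introduction

A pattern is worth reporting if it does not follow from what the analyst already knows. Hanhijärvi, Ojala, Vuokko, Puolamäki, Tatti and Mannila [11] turned this principle into a procedure. One draws random 0–1 matrices that agree with the data on the margins and on the frequencies of the itemsets seen so far. An itemset whose frequency is still surprising is added to the constraints, and the step is repeated.

For how many rounds can this be done efficiently? With no itemsets, approximate sampling takes polynomial time [13]. The main theorem of [11] says that a polynomial-time uniform sampler for arbitrary families of itemsets implies RP = NP. Its proof stores a graph in the family, using at least quadratically many itemsets in the number of vertices. For a fixed number of itemsets one might therefore hope for a polynomial algorithm.

We show that there is none, even for two itemsets, unless RP = NP. Two disjoint itemsets carry almost no information, so our reduction stores the whole instance in the margins.

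**Example.** Consider the following dataset, and preserve its margins and the frequencies of $ABCD$ and $EFGHI$.

| $A$ | $B$ | $C$ | $D$ | $E$ | $F$ | $G$ | $H$ | $I$ |
|---|---|---|---|---|---|---|---|---|
| 0 | 0 | 0 | 0 | 1 | 1 | 1 | 1 | 1 |
| 1 | 1 | 1 | 1 | 0 | 0 | 0 | 1 | 1 |
| 1 | 1 | 1 | 1 | 1 | 1 | 1 | 0 | 0 |
| 0 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 |

Both frequencies are 2, and no row can cover both itemsets. Hence two rows must hold the five zeros of $ABCD$, and the other two the five zeros of $EFGHI$. The rows have 4, 3, 2 and 1 zeros, so there are two cases.

If rows 1 and 4 hold the zeros of $ABCD$, there are 10 datasets, and $BCD$ has frequency 3 in all of them. If rows 2 and 3 do, there are 15 datasets, and $BCD$ has frequency 2. The $p$-value of $BCD$ is thus $10/25$.

So two itemsets force a division of the rows, and the margins decide which divisions are possible and how much each one weighs. With further columns outside both itemsets, we will make the possible divisions encode a satisfiability problem.

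**Contents of the paper.** Section 2 fixes the notation and recalls a flow criterion. Section 3 defines the problems. Section 4 states and proves the hardness results. Section 5 gives an algorithm for constructing a dataset under one itemset constraint, and Section 6 lists what remains open.

**Related work.** The closest result is Theorem 1 of [11], and we know of no later strengthening of it. It is stated for exact sampling, although its proof also tolerates a constant total variation error below $1/2$. It uses itemsets of size two. We improve on it in that setting as well, by showing that the pairs may all contain one common attribute. The soft problem was proposed in [11] as a way around the theorem, without a complexity result.

For margins alone, polynomial-time samplers were given by Jerrum, Sinclair and Vigoda [13] and by Bezáková, Bhatnagar and Vigoda [4]. Fu, Qin and Wang [8] recently proved that the swap chain mixes rapidly for all margins. Preti, De Francisci Morales and Riondato [21] showed that moves of bounded size cannot connect the state space when the number of all-ones $2\times2$ submatrices is also fixed. That is an obstacle to local chains rather than to all algorithms.

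Finding a dataset with prescribed frequencies is known as inverse frequent set mining. Versions of it were shown to be hard by Mielikäinen [16], Calders [5], Wang and Wu [23] and Tatti [22]. One result of [16] concerns two disjoint *maximal* itemsets. There the frequencies of all their subsets are prescribed too, so the number of constraints is unbounded. We prescribe just two numbers besides the margins.

Dividing a list of degrees subject to Gale–Ryser inequalities is also the central task in bipartite degree realization [17, 24]. Onn [18] proves hardness of optimizing over the margins. In our problem the margins are fixed, and a solution is supplied with the input.

Several of our tools are standard. We use the digit encoding familiar from subset sum reductions [15] and the one-queue layout of a grid [12]. Making the hard solutions outnumber the easy ones goes back to Jerrum, Valiant and Vazirani [14]. The proof for soft constraints uses the vertex blow-up known from the hardness of sampling independent sets (see [6]) and a random covering in the manner of Alon [1].

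## 2 Preliminaries

### 2.1 Notation

A *dataset* $D$ is an $m\times n$ matrix of zeros and ones, and $N=mn$. Its *margins* are its row and column sums. An *itemset* $X$ is a set of columns. Its *frequency* $\mathrm{fr}(D;X)$ is the number of rows with a 1 in every column of $X$. A family of itemsets is a *star* if it consists of pairs that all contain the same column.

For a family $\mathcal F$, let $\Omega(D,\mathcal F)$ be the set of datasets that have the margins of $D$ and agree with $D$ on the frequency of each $X\in\mathcal F$.

We often work with the *complement* $B$ of $D$, obtained by exchanging zeros and ones. A row of $B$ *meets* $X$ if it has a 1 in some column of $X$, and otherwise it *misses* $X$. The margins of $B$ and $D$ determine each other, and $\mathrm{fr}(D;X)$ is the number of rows of $B$ that miss $X$.

### 2.2 Samplers and p-Values

The *$p$-value* of an itemset $Y$ given $\mathcal F$ is the fraction of $\hat D\in\Omega(D,\mathcal F)$ with $\mathrm{fr}(\hat D;Y)\ge \mathrm{fr}(D;Y)$. It always lies between $2^{-N}$ and 1.

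A *weak sampler* is a randomized polynomial-time algorithm whose output is within total variation distance $1-N^{-c}$ of the target distribution, for some constant $c$. If an event has target probability at least $1-\eta$, a weak sampler produces it with probability at least $N^{-c}-\eta$.

### 2.3 A Flow Criterion

Let row sums $r_t$ and column sums $c_x$ with equal totals be given. Partition the columns into sets $L,R,Z$, and label each row *left* or *right*. We ask for a 0–1 matrix with these margins in which left rows miss $R$ and right rows miss $L$.

Write $\kappa_X(a)=\sum_{x\in X}\min(c_x,a)$. The *slack* of a set $I$ of $a$ left and $b$ right rows is
$$\kappa_L(a)+\kappa_R(b)+\kappa_Z(a+b)-\sum_{t\in I}r_t .$$
*The matrix exists if and only if every slack is nonnegative, and it can then be found in polynomial time.*

This is the max-flow min-cut theorem [7], as used by Gale [9]. Join a source to row $t$ with capacity $r_t$, each row to its permitted columns with capacity 1, and column $x$ to a sink with capacity $c_x$. The cheapest cut with exactly the rows $I$ on the source side has capacity $\sum_t r_t$ plus the slack of $I$.

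Given such a matrix, the slack of $I$ is a sum of nonnegative contributions of the columns. A column $x\in L$ contributes $\min(c_x,a)$ minus its number of ones in $I$, and similarly for $R$ and $Z$.

## 3 Problem Statement

The first two problems are those of [11]. They extend the fixed-margin randomization of [10].

**Problem 1 (ItemsetMargins).** On input $D$ and $\mathcal F$, output a uniformly random member of $\Omega(D,\mathcal F)$.

**Problem 2 (ItemsetMarginsSoft).** Let $w>0$. On input $D$ and $\mathcal F$, output a dataset $\hat D$ with the margins of $D$, with probability proportional to $e^{-wh(\hat D)}$, where
$$h(\hat D)=\sum_{X\in\mathcal F}\bigl|\mathrm{fr}(D;X)-\mathrm{fr}(\hat D;X)\bigr| .$$

In the third problem no example dataset is supplied.

**Problem 3 (ItemsetMarginsExistence).** On input lists of row and column sums, a family $\mathcal F$ and a frequency for each of its members, decide whether some dataset has these statistics.

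## 4 Complexity Results

### 4.1 Exact Constraints

Our main result is the following.

**Theorem 1.** *If ItemsetMargins has a weak sampler for families of two disjoint itemsets, then RP = NP. The same conclusion holds if it has a weak sampler for stars.*

The assumption RP ≠ NP is necessary for any such hardness result, since almost uniform sampling is possible with an NP oracle [14]. We derive Theorem 1 from a statement about the significance test itself.

**Theorem 2.** *Fix $0<\delta<1$. From a CNF formula $\varphi$ one can compute in polynomial time a dataset $D$, a family $\mathcal F$ of two disjoint itemsets, and an itemset $Y$, such that the $p$-value of $Y$ given $\mathcal F$ is*

- *equal to 1 if $\varphi$ is unsatisfiable;*
- *at most $2^{-N^{1-\delta}}$ if $\varphi$ is satisfiable.*

*One can also compute a star $\mathcal F^*$ with $\Omega(D,\mathcal F^*)=\Omega(D,\mathcal F)$.*

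The reduction passes through a problem about walks on the integers. A *walk system* of length $\ell\ge2$ consists of:

- integer *steps* $d_1,\dots,d_\ell$;
- integer *bounds* $\mathrm{lo}_e\le \mathrm{hi}_e$ for $0\le e\le \ell$, with both bounds zero for $e=0$ and $e=\ell$;
- *links* $(a_s,b_s)$, where $0<a_1<a_2<\dots<\ell$ and $1<b_1<b_2<\dots<\ell$.

A vector $\xi\in\{0,1\}^\ell$ defines *positions* $P_e=\sum_{i\le e}d_i\xi_i$. It is a *solution* if $\mathrm{lo}_e\le P_e\le\mathrm{hi}_e$ for all $e$, and no link $(a,b)$ has both $P_a=\mathrm{hi}_a$ and $P_b=\mathrm{lo}_b$.

We need four lemmas. The first shows that walk systems express satisfiability, even though both ends of the links must be increasing. The parameter $Q$ will later control the number of datasets.

**Lemma 3.** *There is an absolute constant $C\ge1$ such that, from a CNF formula $\varphi$ and an integer $Q>2C$, one can compute in polynomial time a walk system and a solution with $\xi_1=0$, with the following properties.*

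1. *The length $\ell$ depends only on $\varphi$. It is polynomial in the size of $\varphi$ and at least the number of clauses.*
2. *We have $d_1=Q$, $\mathrm{lo}_1=0$, $\mathrm{hi}_1=2Q$ and $|d_2|\le Q+C$. All other steps and bounds have absolute value at most $C$.*
3. *There is a solution with $\xi_1=1$ if and only if $\varphi$ is satisfiable.*

*Proof.* We first rewrite $\varphi$ as a labelling problem on a grid. Let $\varphi$ have $\nu\ge1$ variables and $q\ge1$ clauses. The cells are the pairs $(i,j)$ with $0\le i\le\nu$ and $1\le j\le q$. Each cell takes a state $(x,y)\in\{0,1\}^2$. We impose the following conditions on the states $(x,y)$ and $(x',y')$ of adjacent cells.

- For $(i,j)$ and $(i,j+1)$, we require $x=x'$.
- For $(i-1,j)$ and $(i,j)$, we require that $y'=1$ exactly when $y=1$ or the value $x'$ of variable $i$ satisfies clause $j$. If $i=1$ we also require $y=1-x$, and if $i=\nu$ we also require $y'=1$.

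In a valid labelling, $x$ depends only on $i$. Call its value at $i=0$ the *flag*. Giving every cell the state $(0,1)$ is valid and has flag 0. With flag 1, the bit $y$ of cell $(i,j)$ records whether one of the first $i$ variables satisfies clause $j$. Hence a valid labelling with flag 1 exists exactly when $\varphi$ is satisfiable.

*Ordering the constraints.* Order the cells lexicographically by $(i+j,i)$, and write each grid edge as $(u,v)$ with $u<v$. If $(u,v)$ and $(u',v')$ are edges with $u<u'$, then $v\le v'$. This is clear if $u$ and $u'$ lie on different diagonals. If they lie on the same diagonal, so do $v$ and $v'$, and the first coordinates satisfy
$$i(v)\le i(u)+1\le i(u')\le i(v').$$

Each edge forbids at most 16 pairs of states. List all forbidden pairs of all edges, in lexicographic order of the edges. Both endpoints are then nondecreasing along the list.

For each entry of the list, give the earlier cell a *positive port* and the later cell a *negative port*. The *target* of a port is the state that the entry names for that cell. A cell has at most 64 ports, which we order as in the list.

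*The steps.* Put $J=2^{257}$. A cell with $k$ ports becomes a block of $2+4k$ steps, and the blocks follow the order of the cells. The first two bits of a block are the state $(x,y)$. The other bits are *copies* $z_1,\dots,z_{4k}$. The *original* of $z_i$ is $x$ for odd $i$ and $y$ for even $i$.

The steps of $x$ and $y$ are $-\sum_{i\text{ odd}}2^i$ and $-\sum_{i\text{ even}}2^i$, with $1\le i\le4k$. The step of $z_i$ is $2^i$ plus a multiple of $J$. Each port, in order, owns four consecutive copies. If its target is $(x^*,y^*)$, the four multiples are
$$\pm J\cdot(2x^*-1,\ 2y^*-1,\ 1-2x^*,\ 1-2y^*),$$
where the sign is that of the port.

Call a setting of the block *consistent* if each copy equals its original. A consistent setting has total displacement zero. The converse also holds. The displacement is a multiple of $J$ plus
$$\sum_i2^i\,(z_i-\text{original of }z_i).$$
This sum has absolute value below $J$, so it vanishes if the displacement does. Its highest nonzero term would exceed all lower terms together, so every term is zero.

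Define $\mathrm{lo}_e$ and $\mathrm{hi}_e$ as the minimum and maximum, over the four consistent settings, of the displacement from the start of the block up to step $e$. Both are zero at the end of a block. Therefore $\xi$ satisfies all bounds if and only if every block is consistent. All steps and bounds have absolute value at most $C=3J$.

*The links.* In a consistent block, the position after the second step of a port is
$$\pm J\bigl((2x^*-1)x+(2y^*-1)y\bigr)+\eta,\qquad -J<\eta\le0 .$$
The integer in parentheses is largest at the target and nowhere else. So at a positive port this position equals its upper bound exactly when the cell is in the target state. At a negative port the same holds for the lower bound.

For each entry of the list, link the second step of its positive port to the second step of its negative port. This link excludes exactly that forbidden pair. Both ends of the links increase strictly along the list. The solutions now correspond to the valid labellings, and the first bit is the flag.

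*The parameter $Q$.* Insert a new first step $Q$, followed by the bounds $0$ and $2Q$, and subtract $Q$ from the old first step. If $\xi_1\ne\xi_2$, then $|P_2|\ge Q-C>C$, which violates the bounds. If $\xi_1=\xi_2$, the positions from $P_2$ on are the old positions. Thus $\xi_1$ is a copy of the flag. ∎

The flow criterion couples $a$ and $b$ only through the term $\kappa_Z(a+b)$. The second lemma, a discrete form of Young's inequality, shows that a quadratic coupling can single out all the links at once.

**Lemma 4.** *Given a walk system, one can compute in polynomial time integer functions $\alpha,\beta\colon\{0,\dots,\ell\}\to[-1,2\ell^2]$ with $\alpha(0)=\beta(0)=0$ such that*
$$\varepsilon(a,b)=\alpha(a)+\beta(b)-2ab$$
*equals $-1$ at every link and lies in $[0,2\ell^2]$ elsewhere. Moreover, $\varepsilon(0,1)=\varepsilon(\ell,\ell)=0$.*

*Proof.* For $1\le i,j\le\ell$, let $\sigma(i)=|\{s:a_s<i\}|$ and $\tau(j)=|\{s:b_s<j\}|$. Put $\omega_{i1}=2$, and put $\omega_{ij}=1+\operatorname{sgn}(\sigma(i)-\tau(j))$ for $j\ge2$. Define
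$$F(a,b)=\sum_{i\le a,\ j>b}\omega_{ij}+\sum_{i>a,\ j\le b}(2-\omega_{ij}).$$
Then $0\le F\le2\ell^2$ and $F(0,1)=F(\ell,\ell)=0$. Also
$$F(a,b)=\sum_{i\le a}\sum_{j=1}^{\ell}\omega_{ij}+\sum_{j\le b}\sum_{i=1}^{\ell}(2-\omega_{ij})-2ab. \tag{1}$$

Consider the definition of $F(a_s,b_s)$. Every term of the first sum has $\sigma(i)<s\le\tau(j)$, and every term of the second has $\tau(j)<s\le\sigma(i)$. Hence $F(a_s,b_s)=0$.

If $b<b_s$, the term $(i,j)=(a_s,b_s)$ contributes 1 to $F(a_s,b)$. If $b>b_s$, the term $(a_s+1,b_s+1)$ does. So $F(a_s,b)\ge1$ for $b\neq b_s$.

Let $\beta(b)$ be the second double sum in (1). Let $\alpha(a)$ be the first, decreased by 1 when $a$ is one of the $a_s$. These functions have the stated properties. ∎

We now turn a walk system into margins for the complement $B$. Assume that all its steps and bounds have absolute value at most $2Q$, where $Q$ is a positive integer. Put
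$$G=2\ell^2+1,\qquad A=GQ,\qquad H=200\,\ell A,$$
$$H_a=\sum_{e=1}^{a}H(\ell+1-e),\qquad S_a=\sum_{e=1}^{a}d_e .$$

There are $m=2\ell$ rows, arranged in pairs $(e,0),(e,1)$ for $1\le e\le\ell$. Their sums are
$$r_{e,t}=H(\ell+1-e)+Gd_e\,t .$$
The last term has absolute value at most $2A$.

The columns form three groups $L,R,Z$. The group $Z$ has two columns of each sum $1,\dots,m-1$. Thus $|Z|<4\ell\le G$, and $\kappa_Z(a)=2ma-a(a+1)$ for $0\le a\le m$. In particular,
$$\kappa_Z(a+b)=\kappa_Z(a)+\kappa_Z(b)-2ab\qquad(0\le a,b\le\ell). \tag{2}$$

The columns of $L$ and $R$ have sums in $\{1,\dots,\ell\}$. They are chosen so that, for $0\le a,b\le\ell$,
$$\begin{aligned}\kappa_L(a)&=H_a+G\,\mathrm{hi}_a+\alpha(a)-\kappa_Z(a),\\ \kappa_R(b)&=H_b+G(S_b-\mathrm{lo}_b)+\beta(b)-\kappa_Z(b).\end{aligned} \tag{3}$$

To see that this is possible, take either right-hand side. It vanishes at 0. Its increment $\lambda_a$ from $a-1$ to $a$ differs from $H(\ell+1-a)$ by at most $6A+2G\le10A$. Set $\lambda_{\ell+1}=0$ and take $\lambda_a-\lambda_{a+1}$ columns of sum $a$. These numbers are within $20A$ of $H$, so
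$$0.95H\le\lambda_a-\lambda_{a+1}\le1.05H . \tag{4}$$
Exactly $\lambda_a$ columns then have sum at least $a$, which gives (3).

By (2), (3) and $\varepsilon(\ell,\ell)=0$, the column sums add up to $2H_\ell+GS_\ell$, as do the row sums. We have $n=O(\ell H)=O(\ell^4Q)$ and $N=O(\ell^5Q)$.

Call a 0–1 matrix *split* if it has these margins, exactly $\ell$ of its rows miss $R$, and exactly $\ell$ miss $L$. We call the former rows left and the latter right. Every row sum exceeds $|Z|$, so no row is both. Hence every row is exactly one of the two.

A split matrix has *type* $\xi$ if its left rows are the rows $(e,\xi_e)$. The third lemma identifies the types.

**Lemma 5.** *Every split matrix has a type. A split matrix of type $\xi$ exists if and only if $\xi$ is a solution of the walk system, and it can then be found in time polynomial in $\ell$ and $Q$.*

*Proof.* Suppose that some pair has both rows on one side, and let $e$ be the first such pair. That side contains $e+1$ rows from the first $e$ pairs, so $e+1\le\ell$. The sums of these rows add up to at least $H_{e+1}+H-2\ell A$.

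By (3), both $\kappa_L(e+1)+\kappa_Z(e+1)$ and $\kappa_R(e+1)+\kappa_Z(e+1)$ are at most $H_{e+1}+2\ell A+3A$. So these rows have negative slack, which is impossible. Thus every split matrix has a type.

Now fix $\xi$ and label the rows accordingly. On each side the row sums decrease with $e$. Among sets of $a$ left and $b$ right rows, the slack is therefore smallest for the first $a$ and the first $b$. The sums of those rows add up to
$$H_a+GP_a+H_b+G(S_b-P_b).$$
By (2) and (3), their slack is
$$\mathrm{sl}(a,b)=G\bigl[(\mathrm{hi}_a-P_a)+(P_b-\mathrm{lo}_b)\bigr]+\varepsilon(a,b). \tag{5}$$

If $(a,b)$ is not a link, then $0\le\varepsilon(a,b)<G$, so (5) is nonnegative exactly when the bracket is. The cases $b=0$ and $a=0$ give the upper and lower bounds of the walk system, and those bounds make every bracket nonnegative.

If $(a,b)$ is a link, then (5) is nonnegative exactly when the bracket is positive. Given the bounds, this is the condition imposed by the link. The lemma follows from Section 2.3. ∎

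It remains to compare the numbers of matrices of different types. When $\xi_1=0$, the slacks $\mathrm{sl}(1,0)$ and $\mathrm{sl}(0,1)$ are about $2A$ and $0$. When $\xi_1=1$, both are about $A$. The last lemma shows that the even division allows exponentially more matrices, whatever the other bits are.

A *unit column* is a column of $L\cup R$ with sum 1. Let $Y$ be the set of unit columns in $R$.

**Lemma 6.** *Apply the construction to the walk system of Lemma 3. Put $U=2\ell G(2C+1)$ and assume $A>2U$. Let $W_i$ be the number of split matrices with $\xi_1=i$.*

1. *In a split matrix with $\xi_1=0$, exactly one row meets $Y$. In a split matrix with $\xi_1=1$, at least two rows do.*
2. *If $W_1>0$, then $W_0/W_1\le2^{-A+O(U(\ell+\log n))}$, with an absolute implied constant.*

*Proof.* Consider a split matrix. Call a column of $L\cup R$ with sum $c$ *regular* if its ones lie in the first $\max(c,2)$ rows of its side. A regular column with $c\ge2$ is determined by the type.

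An irregular column contributes at least 1 to $\mathrm{sl}(a,0)$ or to $\mathrm{sl}(0,a)$, where $a=\max(c,2)$. For $a\ge2$, each of these slacks is at most $G(2C+1)$, by (5) and Lemma 3. Hence there are at most $U$ irregular columns.

Let $j_L$ and $j_R$ count the unit columns whose 1 lies in the second left row and in the second right row, respectively. By (5),
$$\mathrm{sl}(1,0)=(2-\xi_1)A+\varepsilon(1,0),\qquad \mathrm{sl}(0,1)=\xi_1A .$$

The first slack counts the columns of $L\cup Z$ with a 0 in the first left row. Apart from the $j_L$ unit columns just mentioned, each of these is irregular or lies in $Z$. The same holds on the right. Since $|Z|<G$ and $0\le\varepsilon(1,0)<G$, we get
$$|j_L-(2-\xi_1)A|\le2U,\qquad |j_R-\xi_1A|\le2U . \tag{6}$$

If $\xi_1=0$, then $\mathrm{sl}(0,1)=0$, so every column of $Y$ has its 1 in the first right row. If $\xi_1=1$, at most $A$ columns of $Y$ have a 0 in that row. As $|Y|>A$ by (4), that row meets $Y$. The second right row meets $Y$ too, because $j_R\ge A-2U>0$. This proves the first claim.

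For the second claim, let $g_L$ and $g_R$ be the numbers of unit columns in $L$ and $R$. They satisfy (4). We will use that consecutive binomial coefficients $\binom gj$, for $0\le j\le g\le n$, differ by a factor of at most $n$.

A matrix with $\xi_1=0$ has $j_R=0$. It is determined by its type, its entries in $Z$, the positions and entries of its irregular columns, and the set of columns counted by $j_L$. Since $2A+2U\le g_L/2$,
$$W_0\le2^{\ell}\,2^{m|Z|}\,(1+n2^m)^U\sum_{j\le2A+2U}\binom{g_L}{j}\le2^{O(U(\ell+\log n))}\,\frac{(1.05H)^{2A}}{(2A)!}.$$

Next take one split matrix with $\xi_1=1$. Permuting the unit columns within $L$ and within $R$ gives split matrices of the same type. Using (6) and $g_L-A,\ g_R-A\ge0.9H$, we obtain
$$W_1\ge\binom{g_L}{j_L}\binom{g_R}{j_R}\ge n^{-4U}\binom{g_L}{A}\binom{g_R}{A}\ge n^{-4U}\,\frac{(0.9H)^{2A}}{(A!)^2}.$$

Finally,
$$\Bigl(\frac{0.9}{1.05}\Bigr)^{2A}\binom{2A}{A}\ge\frac{(144/49)^A}{2A+1}\ge\frac{2^A}{n}.$$
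Dividing the bound on $W_0$ by the bound on $W_1$ proves the claim. ∎

*Proof of Theorem 2.* By repeating clauses, we may assume that $\ell$ exceeds any given constant. Let $\theta=\lceil5/\delta\rceil$ and $Q=\ell^\theta$. Then $Q>2C$ and $A>2U$, and the construction has polynomial size.

Lemmas 3 and 5 give a split matrix with $\xi_1=0$. Let $D$ be its complement, and let $\mathcal F=\{L,R\}$. Then $\Omega(D,\mathcal F)$ consists exactly of the complements of the split matrices.

By Lemma 6, the frequency of $Y$ is $m-1$ when $\xi_1=0$ and at most $m-2$ when $\xi_1=1$. Its $p$-value is therefore $W_0/(W_0+W_1)$.

If $\varphi$ is unsatisfiable, then $W_1=0$ and the $p$-value is 1. Otherwise $W_1>0$. We have
$$A\ge2\ell^{\theta+2},\qquad U(\ell+\log n)=O(\ell^4),\qquad N^{1-\delta}=O\bigl(\ell^{(\theta+5)(1-\delta)}\bigr)=O(\ell^\theta),$$
with constants depending only on $\delta$. For large $\ell$, Lemma 6 thus bounds the $p$-value by $2^{-N^{1-\delta}}$.

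For the star, choose a column $z\in L$ with sum $\ell$ in the complement. One exists by (4). Let
$$\mathcal F^*=\bigl\{\{z,x\}:x\in (L\cup R)\setminus\{z\}\bigr\}.$$
Given the margins, fixing the frequency of $\{z,x\}$ is equivalent to fixing the number of rows in which the complement has a 1 in both $z$ and $x$.

In a split matrix, $z$ is the indicator of the left rows. So this number is $c_x$ for $x\in L$ and 0 for $x\in R$. Conversely, if a matrix with our margins has these numbers, then the $\ell$ rows with a 1 in $z$ miss $R$, and the other $\ell$ rows miss $L$. No row can miss both, so the matrix is split. Hence $\Omega(D,\mathcal F^*)=\Omega(D,\mathcal F)$. ∎

*Proof of Theorem 1.* Given $\varphi$, apply Theorem 2 with $\delta=1/2$. Run the sampler on $D$ with $\mathcal F$ or $\mathcal F^*$, as appropriate. Accept if the output lies in $\Omega(D,\mathcal F)$ and gives $Y$ a smaller frequency than $D$ does.

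An unsatisfiable formula is never accepted. A satisfiable one is accepted with probability at least $N^{-c}-2^{-\sqrt N}$. This is at least $N^{-c}/2$ once $N$ is large, which we ensure by repeating clauses. Polynomially many independent runs put SAT in RP. ∎

### 4.2 Soft Constraints

Replacing the frequency constraints by penalties does not give a tractable problem, however small the fixed penalty is.

**Theorem 7.** *Fix $w>0$. If ItemsetMarginsSoft with scaling constant $w$ has a weak sampler for inputs with $|\mathcal F|\le\log_2N$, then RP = NP.*

A soft sample may violate constraints, so we need a different reduction. We use the following consequence of the PCP theorem [2, 20]. There are constants $\Delta$ and $\gamma>0$ for which this problem is NP-hard: given an integer $a$ and a graph $\Gamma_0$ with $n_0$ vertices, no isolated vertices and maximum degree at most $\Delta$, tell whether its independence number is at least $a$ or less than $a-\gamma n_0$.

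The next lemma shows that logarithmically many itemsets can penalize every row outside a given sparse list.

**Lemma 8.** *Fix $d$ and $w>0$. Let some $d$-subsets of a set $V$, with $|V|\ge2$, be called good, and the other $d$-subsets bad. Suppose each element lies in at most three good sets. In randomized polynomial time one can choose $X_1,\dots,X_k\subseteq V$, with $k=O(\log|V|)$, such that every good set meets every $X_i$. With probability at least $1/2$, every bad set $T$ also satisfies*
$$\exp\bigl(-w\,|\{i:T\cap X_i=\emptyset\}|\bigr)\le\tfrac12|V|^{-d}. \tag{7}$$

*Proof.* Choose $S\subseteq V$ uniformly. Let $X$ be the union of $V\setminus S$ and all good sets contained in $S$. Then $X$ meets every good set.

Fix a bad set $T$. With probability at least $\rho=2^{-3d^2}$, the set $S$ contains $T$ and no other element of any good set that meets $T$. Each such good set has an element outside $T$, so it is then not contained in $S$. In this event $T\cap X=\emptyset$.

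Take $k$ independent copies of $X$. By the Chernoff bound, the probability that fewer than $\rho k/2$ of them are disjoint from $T$ is at most $e^{-\rho k/8}$. Choose $k=O(\log|V|)$ so that both $e^{-\rho k/8}$ and $e^{-w\rho k/2}$ are at most $\frac12|V|^{-d}$. A union bound over $T$ completes the proof. ∎

*Proof of Theorem 7.* Fix an integer $t$ with $(2^t-1)^\gamma\ge4$. Form a graph $\Gamma$ from $\Gamma_0$ by replacing each vertex with $t$ nonadjacent copies and each edge with a complete bipartite graph. Put $d=\Delta t+1$.

The ground set $V$ is the disjoint union of the following parts. Each edge $e=uv$ of $\Gamma$ contributes three elements $e,(u,e),(v,e)$ and a set $K_e$ of $d-1$ further elements. Each vertex $v$ contributes a nonempty set $K_v$ of $d-\deg v$ elements. The good sets are
$$\mathrm{On}_v=K_v\cup\{e:e\ni v\},\qquad \mathrm{Off}_v=K_v\cup\{(v,e):e\ni v\},$$
and the *edge sets* $K_e\cup\{z\}$ for $z\in\{e,(u,e),(v,e)\}$. Each element lies in at most three good sets. Also $|V|=dm$, where $m$ is the number of vertices plus the number of edges of $\Gamma$.

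For a partition of $V$ into $d$-sets, let $I$ be the set of vertices $v$ for which $\mathrm{On}_v$ is a part. The parts are disjoint, so $I$ is independent.

Conversely, every independent set $I$ arises from a partition into good sets. Take $\mathrm{On}_v$ for $v\in I$ and $\mathrm{Off}_v$ for $v\notin I$. For each edge $e=uv$, exactly one of $e,(u,e),(v,e)$ remains, and it completes $K_e$.

Moreover, a partition is determined by $I$ and its bad parts. Each $K_v$ that no bad part meets must lie in $\mathrm{On}_v$ or $\mathrm{Off}_v$, as $I$ dictates. The remaining elements must be covered by edge sets. Edge sets of different edges are disjoint and those of the same edge intersect, so this can be done in at most one way.

Now apply Lemma 8. The complement $B$ has $m$ rows of sum $d$, one column of sum 1 for each element of $V$, and $2^k$ columns of sum 0. Add a different zero column to each $X_i$, so that these itemsets are distinct, and let $\mathcal F$ be the resulting family. Then $N$ is polynomial in $n_0$, and $|\mathcal F|=k\le\log_2N$.

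The matrices with these margins are the ordered partitions of $V$ into $d$-sets. Each unordered partition occurs $m!$ times. Let $D$ be the complement of a matrix for the good partition with $I=\emptyset$.

All $X_i$ have frequency 0 in $D$. Hence $h$ counts the pairs of a part $T$ and an index $i$ with $T\cap X_i=\emptyset$. Assume that (7) holds. A good part then contributes the factor 1 to $e^{-wh}$, and a bad part a factor of at most $\frac12|V|^{-d}$. The total weight of the partitions that give a fixed independent set $I$ is therefore at least 1 and at most
$$\sum_{j\ge0}|V|^{dj}\bigl(\tfrac12|V|^{-d}\bigr)^j=2 .$$

Project $I$ to the set of vertices of $\Gamma_0$ that have a copy in $I$. The projection is independent, and an independent set of size $i$ in $\Gamma_0$ has $(2^t-1)^i$ preimages. Suppose $\Gamma_0$ has an independent set of size $a$. Under the soft distribution, the projection then has size below $a-\gamma n_0$ with probability at most
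$$\frac{2\cdot2^{n_0}(2^t-1)^{a-\gamma n_0}}{(2^t-1)^a}\le2^{1-n_0}.$$

Run the sampler, and accept if its output has the right margins and yields a projection of size at least $a-\gamma n_0$. A no-instance is never accepted. A yes-instance is accepted with probability at least $\frac12(N^{-c}-2^{1-n_0})$, which is at least inverse polynomial for large $n_0$. Small instances are solved directly. Repetition gives RP = NP. ∎

## 5 Algorithms

With a single itemset, the division of the rows can be found by sorting. A network flow then completes the matrix, as is usual in degree realization (see, for example, [3]). This locates the threshold for the existence problem.

**Theorem 9.** *ItemsetMarginsExistence is solvable in polynomial time for one itemset, and NP-complete for two disjoint itemsets.*

*Proof.* Let $X$ be the single itemset and $f$ its frequency. Work with the complement, whose margins we denote by $r_t$ and $c_x$. Exactly $m-f$ rows must meet $X$. Sort the rows by nonincreasing sum.

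Suppose that in some solution row $t$ has $u>0$ ones in $X$, while an earlier row $t'$ misses $X$. Outside $X$, row $t'$ has at least $r_t$ ones and row $t$ has $r_t-u$. So there are at least $u$ columns outside $X$ in which $t'$ has a 1 and $t$ has a 0.

Move the $u$ ones in $X$ from $t$ to $t'$. In $u$ of the other columns just found, move the 1 from $t'$ to $t$. The margins are unchanged, and now $t'$ meets $X$ while $t$ misses it. By repeating this, we may assume that the rows meeting $X$ are the first $m-f$.

What remains is a flow problem with lower bounds. Row $t$ supplies $r_t$ units and column $x$ demands $c_x$ units. Each row has an arc of capacity 1 to every column outside $X$. It also has an arc to an auxiliary node of its own, which has an arc of capacity 1 to every column in $X$. The arc into the auxiliary node must carry at least one unit for the first $m-f$ rows, and nothing for the others. Integral feasible flows correspond to the required matrices, and feasibility can be decided in polynomial time [7].

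For two itemsets, the problem is clearly in NP. Take the walk system of Lemma 3 with $Q=2C+1$, and raise $\mathrm{lo}_1$ to $Q$. This forces $\xi_1=1$, so the system has a solution exactly when $\varphi$ is satisfiable. By Lemma 5, this holds exactly when a split matrix exists. After complementing the margins, that is an instance with the itemsets $L$ and $R$, both of frequency $\ell$. ∎

## 6 Conclusions

Randomization with fixed margins is intractable in the worst case as soon as two itemset frequencies are preserved. Approximate sampling does not help, and neither does estimating the $p$-value by other means. Soft constraints remain hard for every fixed scaling constant.

We have not settled sampling with exactly one itemset, since Theorem 9 only constructs a dataset in that case. The two itemsets in Theorem 1 are large, and our stars contain many pairs, so a bounded number of itemsets of bounded size is not covered. We also do not know whether the soft problem with fixed $w$ is hard for a bounded number of itemsets. For background on the complexity classes used here, see [19].

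## References

[1] N. Alon. Covering graphs by the minimum number of equivalence relations. *Combinatorica* 6, 1986.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45, 1998.

[3] A. Bar-Noy, I. Kalinichev, D. Peleg, and D. Rawitz. Bi-sequence degree realization with a minimum dominating set. arXiv:2611.38467.

[4] I. Bezáková, N. Bhatnagar, and E. Vigoda. Sampling binary contingency tables with a greedy start. *Random Structures & Algorithms* 30, 2007.

[5] T. Calders. Computational complexity of itemset frequency satisfiability. In *PODS*, 2004.

[6] M. Dyer, A. Frieze, and M. Jerrum. On counting independent sets in sparse graphs. *SIAM J. Comput.* 31, 2002.

[7] L. R. Ford and D. R. Fulkerson. *Flows in Networks*. Princeton University Press, 1962.

[8] W. Fu, Q. Qin, and G. Wang. Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636.

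[9] D. Gale. A theorem on flows in networks. *Pacific J. Math.* 7, 1957.

[10] A. Gionis, H. Mannila, T. Mielikäinen, and P. Tsaparas. Assessing data mining results via swap randomization. *ACM TKDD* 1, 2007.

[11] S. Hanhijärvi, M. Ojala, N. Vuokko, K. Puolamäki, N. Tatti, and H. Mannila. Tell me something I don't know: Randomization strategies for iterative data mining. In *KDD*, 2009. arXiv:2006.09467.

[12] L. S. Heath and A. L. Rosenberg. Laying out graphs using queues. *SIAM J. Comput.* 21, 1992.

[13] M. Jerrum, A. Sinclair, and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM* 51, 2004.

[14] M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* 43, 1986.

[15] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

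[16] T. Mielikäinen. *Summarization Techniques for Pattern Collections in Data Mining*, Chapter 7. PhD thesis, University of Helsinki, 2005. arXiv:cs/0505071.

[17] I. Miklós. On the complexity of bipartite degree realizability. arXiv:2512.17709.

[18] S. Onn. Line sum optimization is hard. arXiv:2612.26553.

[19] C. H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.

[20] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. System Sci.* 43, 1991.

[21] G. Preti, G. De Francisci Morales, and M. Riondato. An impossibility result for Markov chain Monte Carlo sampling from micro-canonical bipartite graph ensembles. arXiv:2308.10838.

[22] N. Tatti. Computational complexity of queries based on itemsets. *Inform. Process. Lett.* 98, 2006. arXiv:1902.00633.

[23] Y. Wang and X. Wu. Approximate inverse frequent itemset mining: Privacy, complexity, and approximation. In *ICDM*, 2005. arXiv:1207.5466.

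[24] *A strongly subexponential algorithm for bipartite degree realization.* Preprint, arXiv:2612.49764.
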